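# FENCHEL–ROCKAFELLAR DUALITY BY A MINIMAL CONVEX FUNCTION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $E$ be a real locally convex Hausdorff space, $E^*$ its topological dual, and $(x,x^*)$ the pairing between them. Suppose given a convex function $f:E\to(-\infty,+\infty]$ and a concave function $g:E\to[-\infty,+\infty)$. Both are assumed proper, which means that the sets

$$C=\{x\mid f(x)<+\infty\},\qquad D=\{x\mid g(x)>-\infty\}$$

are non-empty. Their conjugates are

$$f^*(x^*)=\sup_x\{(x,x^*)-f(x)\},\qquad g^*(x^*)=\inf_x\{(x,x^*)-g(x)\}. \tag{1.1}$$

These definitions alone give

$$g^*(x^*)-f^*(x^*)\le f(x)-g(x)\qquad(x\in E,\ x^*\in E^*). \tag{1.2}$$

A duality theorem provides conditions under which

$$\inf_{x\in E}\{f(x)-g(x)\}=\max_{x^*\in E^*}\{g^*(x^*)-f^*(x^*)\}. \tag{A}$$

Fenchel [2] found such conditions in finite dimensions. In arbitrary dimension the basic result is the following one of Rockafellar [8, Theorem 1].

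**THEOREM 1.** *If one of $f$, $g$ is continuous at a point of $C\cap D$, then* (A) *holds.*

Rockafellar's proof separates two convex sets in $E\oplus R$. Later proofs find a subgradient of a perturbation function (see [1, Proposition 2.3]), or apply the Hahn–Banach theorem to an auxiliary sublinear functional (see [11]). In each case the problem is first reduced to another existence theorem, which needs a proof of its own.

The proof below dispenses with that reduction. After arranging that $g\le f$, we take a minimal convex function between $g$ and $f$, and a single inequality shows that it is affine. Zorn's lemma is the only theorem quoted.

The method has clear precedents. König [5] and Simons [10] prove the Hahn–Banach theorem by means of minimal *sublinear* functionals, and related extremal arguments occur in the abstract sandwich theorems of Fuchssteiner [3] and Rodé [9] (see also [6]). Minimal convex majorants are studied by Gorokhovik [4]. Inequality (2.1) is a two-function form of the classical extension step of Helly, Hahn and Banach. The contribution here is to apply these ideas to $f$ and $g$ themselves, infinite values included, so that nothing has to be made homogeneous. A comparison with the earlier proofs is given at the end of §3.

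**2. Proof of Theorem 1.** Let $x_0\in C\cap D$ be the point of continuity. We may assume that $f$ is the continuous function, since replacing $(f,g)$ by $(-g,-f)$ only replaces $x^*$ by $-x^*$ in (A). The number $\alpha=\inf(f-g)$ is less than $+\infty$. If it is $-\infty$, then (A) follows from (1.2). Otherwise, adding $\alpha$ to $g$ lowers both sides of (A) by $\alpha$. We may therefore assume $\alpha=0$, so that $g\le f$.

As usual, call $h:E\to[-\infty,+\infty]$ convex if its strict epigraph $\{\langle x,\mu\rangle\in E\oplus R\mid \mu>h(x)\}$ is convex. Equivalently, the convexity inequality holds for any two points at which $h<+\infty$. The pointwise infimum of a chain of convex functions is convex, because the union of a chain of convex sets is convex. Since $f$ itself lies between $g$ and $f$, Zorn's lemma gives a function $h$ which is *minimal among the convex functions with $g\le h\le f$.*

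Fix $v\in E$. We claim that

$$\frac{g(z)-h(z-sv)}{s}\le\frac{h(y+tv)-g(y)}{t}\qquad(y,z\in D;\ s,t>0). \tag{2.1}$$

This is trivial if either value of $h$ is $+\infty$. If neither is, consider the point

$$w=\frac{sy+tz}{s+t}=\frac{s(y+tv)+t(z-sv)}{s+t}.$$

Concavity of $g$ and convexity of $h$ give

$$s\,g(y)+t\,g(z)\le(s+t)\,g(w)\le(s+t)\,h(w)\le s\,h(y+tv)+t\,h(z-sv).$$

All these terms are therefore finite, and (2.1) follows on rearranging.

For $y=z=x_0$ and small $s,t$, the left side of (2.1) exceeds $-\infty$ and the right side is below $+\infty$, because $h\le f<+\infty$ near $x_0$. Hence the supremum $c$ of all the left sides is a real number, and it is at most every right side. In other words,

$$g(x)\le h(x+tv)-ct\qquad(x\in E,\ t\in R),$$

the cases $t=0$ and $x\notin D$ being obvious. Thus the function

$$k(x)=\inf_{t\in R}\{h(x+tv)-ct\}$$

satisfies $g\le k\le h$. It is convex, since its strict epigraph is the sum of that of $h$ and the line $R\langle v,c\rangle$. By minimality, $k=h$. But shifting the variable in the infimum gives $k(x+tv)=k(x)+ct$. So for each $v\in E$ there is a real $c$ such that

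$$h(x+tv)=h(x)+ct\qquad(x\in E,\ t\in R). \tag{2.2}$$

The value $h(x_0)$ is finite, as it lies between $g(x_0)$ and $f(x_0)$. By (2.2), $h$ is then finite everywhere and affine on every line. Hence $h=\ell-\beta$ with $\ell$ linear and $\beta\in R$. Moreover,

$$\ell(u)=h(x_0+u)-h(x_0)\le f(x_0+u)-g(x_0),$$

so $\ell$ has a finite upper bound $m$ on some neighborhood $U$ of $0$. Then $|\ell|\le\varepsilon m$ on $\varepsilon(U\cap-U)$ for all $\varepsilon>0$, and so $\ell\in E^*$.

Finally, $g\le\ell-\beta\le f$ means by (1.1) that $f^*(\ell)\le\beta\le g^*(\ell)$. Therefore $g^*(\ell)-f^*(\ell)\ge0=\alpha$. Together with (1.2), this proves (A), with the maximum attained at $\ell$. ∎

**3. Special cases.** Neither local convexity nor the Hausdorff axiom was used in §2, and continuity served only to bound $f$ above near $x_0$. With the topology removed altogether, the argument proves the known algebraic sandwich theorem (see [7, §1]).

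**COROLLARY 1.** *Let $f$ be proper convex and $g$ proper concave on a real vector space $E$, with $g\le f$. If every vector of $E$ has a positive multiple in $C-D$, then there is a real-valued affine function $h$ with $g\le h\le f$.*

*Proof.* Applied to the vector $0$, the hypothesis gives a point $x_0\in C\cap D$. Applied to $v$ and $-v$, it gives $y,z\in D$ and $s,t>0$ with $y+tv\in C$ and $z-sv\in C$. This is all that was needed in §2 to make $c$ real. So (2.2) holds for a minimal $h$, which is consequently finite and affine. ∎

Fenchel's original theorem is a consequence as well.

**COROLLARY 2.** *If $E=R^n$ and the relative interiors of $C$ and $D$ meet, then* (A) *holds.*

*Proof.* As in §2, we may assume $\inf(f-g)=0$, and it suffices to find an affine function between $g$ and $f$. Translate so that $0$ lies in both relative interiors, and let $M=\operatorname{span}C+\operatorname{span}D$. Write $v\in M$ as $a-b$ with $a\in\operatorname{span}C$ and $b\in\operatorname{span}D$. Then $tv=ta-tb\in C-D$ for small $t>0$, so Corollary 1 gives a suitable affine function on $M$. Any affine extension to $R^n$ will do, since $f=+\infty$ and $g=-\infty$ outside $M$. ∎

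*Remark 1.* The proof in [8] quotes two results: the separation theorem, and the fact that a convex function continuous at one point of its domain is continuous throughout the interior. It must then exclude vertical hyperplanes, and carry an inequality from the interior of $C$ to the boundary. None of these four steps occurs in §2. Nor does §2 need the subdifferentiability of a convex function at a point of continuity, on which the perturbation proof rests. That statement is itself the case of Theorem 1 in which $D$ is a single point.

*Remark 2.* The shortest earlier route known to me is the sublinear one. In its most compressed form, with $g\le f$, one sets

$$p(v)=\inf\{[f(y+tv)-g(y)]/t\mid y\in D,\ t>0\},$$

checks that $p$ is finite, positively homogeneous and subadditive, and obtains a linear $\ell\le p$ from the Hahn–Banach theorem. If that theorem is counted as free, this reduction is already brief, and no saving in length is claimed over the reduction alone.

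The saving is in the complete argument. The Hahn–Banach theorem is a special case of Theorem 1 (compare [11, Remark 12]), so quoting it postpones the construction of the functional. Its proof by minimal sublinear functionals repeats the three checks twice more: once for the infimum of a chain, and once for the functional used to test minimality. In §2 there is no $p$, and no homogeneity or subadditivity to check. Both convexity checks are immediate, and the finiteness of $h$ comes out of (2.2) along with its affinity. Thus the whole of Theorem 1 costs about as much as the Hahn–Banach theorem alone.
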